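\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathcal R}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathcal E}
\newcommand{\T}{\mathbb T}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\begin{document}
\title{Existence and Nonexistence of Feedback Nash Equilibria\\ in Differential Games with Impulse Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider finite-horizon nonzero-sum games in which Player 1 steers the state continuously and Player 2 makes it jump at times of her choice. We prove that an exact feedback Nash equilibrium in randomized strategies exists, in any dimension, whenever the data are bounded and continuous, the action sets are compact, impulses carry a fixed cost, and Player 1 acts through the same channel as an additive noise that satisfies the Kalman rank condition. The noise may be degenerate and arbitrarily small. No convexity, threshold structure or regularity of the value functions is assumed. Without noise the result is false. For the deterministic scalar linear-quadratic game with unconstrained controls, we find an explicit inequality that is necessary, on every horizon, for an equilibrium with continuous thresholds, and sufficient on short horizons. It fails in both numerical examples of Sadana, Reddy and Zaccour.
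\end{abstract}

\section{Introduction}

A firm that adjusts its output at every instant and a regulator who occasionally resets a cap play a game with two kinds of controls. Sadana, Reddy and Zaccour \cite{SRZ} model such situations as nonzero-sum differential games between a continuous controller, Player 1, and an impulse controller, Player 2. They ask when a feedback Nash equilibrium (FNE) exists. Their answer is a verification theorem: a sufficiently regular solution of a Hamilton--Jacobi--Bellman equation, coupled with quasi-variational inequalities (QVIs), yields an FNE. This leaves open which games have an equilibrium at all.

The difficulty is that Player 2 intervenes where she is indifferent between acting and waiting, while Player 1 is not indifferent there. Player 1 therefore steers toward the intervention set or away from it. This changes the value of waiting and moves the set. No monotonicity is available, and a sequence of intervention sets need not converge to a set in any useful sense.

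The objective of this paper is to give conditions for existence that involve only the data of the game. We make three contributions.

First, we prove a general existence theorem (Theorem \ref{thm:main}). Take any game with bounded continuous data, compact action sets and a positive fixed cost of intervention, and add Brownian noise of any positive intensity to the state. The resulting game has an exact FNE in randomized strategies, provided impulses may be simultaneous and may occur at the terminal time. Degenerate noise suffices if it enters through Player 1's channel and satisfies the Kalman condition. A single pair of strategies is an equilibrium from every initial time and state, against all history-dependent deviations.

Second, we show that the noise cannot be dropped. Proposition \ref{prop:example} gives a deterministic game with bounded Lipschitz data that has no FNE, pure or randomized.

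Third, we return to the deterministic linear-quadratic game of \cite{SRZ}, with unconstrained controls. We compute a critical value $z^*$ of Player 1's unit cost $z_1$ of being moved (Theorem \ref{thm:lq}). If $z_1\le z^*$, no FNE with continuous thresholds exists on any horizon. If $z_1>z^*$, one exists on short horizons. The numerical examples of \cite{SRZ} fall in the first case.

The existence proof uses no fixed-point theorem for the game. We restrict Player 2 to finitely many dates, solve by backward induction, and refine the dates. The main estimate comes from the bound on the number of impulses, whose deterministic version is \cite[Proposition 1]{SRZ}. Because impulses are few, most short time intervals contain none, and on those intervals the noise smooths. This gives compactness of Player 1's marginal values, although her value functions need not be equicontinuous. The same smoothing shows that the limit of Player 2's policies has no memory.

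Section \ref{sec:lit} reviews related work and Section \ref{sec:model} presents the model. Section \ref{sec:fne} contains the existence theorem, Section \ref{sec:lq} the linear-quadratic game, and Section \ref{sec:ex} two examples. Section \ref{sec:concl} concludes.

\subsection{Literature review}\label{sec:lit}

Nonzero-sum games of continuous against impulse control have been studied under open-loop \cite{SRZol} and feedback information \cite{SRZ,SRZls}. For the zero-sum stochastic version, see \cite{Azimzadeh,Perninge21}. For nonzero-sum games between impulse players, or between an impulse player and a stopper, verification theorems and solvable examples are given in \cite{Aid,Basei,Campi}.

The closest general existence results concern stopping. D\'ecamps, Gensbittel and Mariotti \cite{DGM} and Christensen and Schultz \cite{CS} obtain Markov-perfect equilibria in randomized stopping times for wars of attrition driven by an uncontrolled one-dimensional diffusion. The second of these papers also passes to the limit in discretized games. Perninge \cite{Perninge26} obtains $\varepsilon$-Nash equilibria in nonzero-sum controller--stopper games with path-dependent, possibly degenerate dynamics. We know of no earlier general existence theorem for exact FNE between a continuous controller and an impulse controller, even in dimension one.

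Several of our tools have antecedents. Weak compactness of randomized stopping times is due to Baxter and Chacon \cite{BC}. Limits of hitting times are described by killing measures in \cite{BDM}, although weak limits of multidimensional Markov processes need not be Markov in general \cite{Lowther}. Compactness arguments for games with drift controls appear in \cite{BG,HLP}. Lemma \ref{lem:grad} adapts the truncation method of Boccardo and Murat \cite{BM} and is related to Peng's monotonic limit theorem \cite{Peng}. Lemma \ref{lem:V2} uses the relaxed limits of Barles and Perthame \cite{BP}. The mechanism of Proposition \ref{prop:example} goes back to Peleg and Yaari \cite{PY}.

\section{Model}\label{sec:model}

A \emph{position} is a point of $\Sigma=[0,T]\times\mathbb R^n$. Starting from a position $(t,x)$, the state evolves between impulses according to
\begin{equation}\label{eq:dyn}
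dX_r=\big(AX_r+\sigma f(r,X_r,u_r)\big)\,dr+\sigma\,d\widetilde W_r .
\end{equation}
Here $u_r\in\Omega_1$ is Player 1's control, $\widetilde W$ is an $m$-dimensional Brownian motion, and $A,\sigma$ are constant matrices. Player 2 chooses a finite number $N$ of impulses $\xi_j\in\Omega_2$ and times $t\le\tau_1\le\dots\le\tau_N\le T$. The $j$th impulse moves the state from its current value $Y_j$ to $Y_j+g(\tau_j,Y_j,\xi_j)$. Player $i$ minimizes the expectation of
\[
\int_t^T h_i(r,X_r,u_r)\,dr+B_i,\qquad B_i:=\sum_{j\le N}b_i(\tau_j,Y_j,\xi_j)+s_i(X_T).
\]
Throughout, $X_r$ is the state after all impulses given up to and including time $r$.

\begin{assumption}\label{as:data}
The sets $\Omega_1,\Omega_2$ are nonempty compact metric spaces. The functions $f,g,h_i,b_i,s_i$ are bounded and continuous, and $b_2\ge\mu>0$.
\end{assumption}

\begin{assumption}\label{as:noise}
The $n\times m$ matrix $\sigma$ has rank $m$, and $(\sigma,A\sigma,\dots,A^{n-1}\sigma)$ has rank $n$.
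\end{assumption}

\begin{remark}
Taking $A=0$ and $\sigma=\varepsilon I$, and rescaling $f$, gives $dX=f\,dr+\varepsilon\,d\widetilde W$. This is the model of \cite{SRZ} with noise of any size $\varepsilon>0$. Also covered is every controllable linear system $dX=AX\,dr+B(u\,dr+\varepsilon\,d\widetilde W)$ with bounded input and $B$ of full column rank. Unlike \cite{SRZ}, we allow simultaneous impulses and impulses at $T$. Otherwise even the one-player problem may have no optimal control.
\end{remark}

Adding constants, we may assume $\inf h_2=\inf s_2=0$. Put $K_0=T\|h_2\|_\infty+\|s_2\|_\infty$. The letter $K$ denotes constants that depend only on the data. The Hamiltonian of Player 1 and the intervention operator of Player 2 are
\begin{align*}
H(t,x,z)&=\min_{u\in\Omega_1}\{h_1(t,x,u)+z\cdot f(t,x,u)\},\\
\R V(t,x)&=\inf_{\xi\in\Omega_2}\{b_2(t,x,\xi)+V(t,x+g(t,x,\xi))\}.
\end{align*}

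\section{Feedback Nash equilibrium}\label{sec:fne}

\subsection{Strategies of the players}

We use the weak formulation. Put $dW=d\widetilde W+f\,dr$, so that $dX=AX\,dr+\sigma\,dW$ between impulses. The path $W$ can be recovered from the state, and Player 2 reacts to it. Player 1 chooses its drift.

A \emph{play} is a tuple $\omega=(t,x,W,(\tau_j,\xi_j)_{j\le N})$, where $W\in C([0,T];\mathbb R^m)$ vanishes on $[0,t]$. Plays form a Polish space, the disjoint union over $N$, and $B_i$ is continuous on it. Let $\F_r$ be generated by the play stopped at $r$, including any impulses at $r$. Let $S_r\omega$ be the remainder of the play: it starts from $(r,X_r)$ and consists of the increments of $W$ and the impulses strictly after $r$. For $r>t$, the stopped play and $S_r\omega$ are continuous in $\omega$ at every play with no impulse at $r$. Also, $S_r\omega$ is right-continuous in $r$.

A \emph{response} from $(t,x)$ is a probability $Q$ on plays starting at $(t,x)$ under which $W$ is an $(\F_r)$-Brownian motion on $[t,T]$. It encodes an arbitrary nonanticipative, possibly randomized, rule for choosing impulses. Weak limits of responses are responses. To see this, test the independence of future increments at the times, all but countably many, at which the limit almost surely has no impulse. We call these times \emph{regular}.

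A \emph{control} is a progressive process $u$ whose values are probability measures on $\Omega_1$. The functions $f$ and $h_i$ are extended to measures by integration. The costs are
\[
J_i(u,Q)=E^Q\Big[\E^u_T\Big(\int_t^Th_i(r,X_r,u_r)\,dr+B_i\Big)\Big],\qquad
d\E^u_r=\E^u_rf(r,X_r,u_r)\cdot dW_r,\quad \E^u_t=1 .
\]
By Girsanov's theorem, \eqref{eq:dyn} holds under the law $\E^u_TQ$.

\begin{definition}\label{def:fb}
A \emph{feedback strategy} of Player 1 is a Borel map $\gamma$ from $\Sigma$ to the probability measures on $\Omega_1$. It defines the control $u_r=\gamma(r,X_r)$.

A \emph{feedback policy} of Player 2 is a Borel family $\delta=(Q_{t,x})_{(t,x)\in\Sigma}$ of responses with $E^{Q_{t,x}}N^2<\infty$ and the following property. For every $(t,x)$ and every stopping time $\rho\ge t$, the conditional law of $S_\rho$ given $\F_\rho$ under $Q_{t,x}$ is $Q_{\rho,X_\rho}$ on $\{\rho<T\}$.
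\end{definition}

Thus, after any stopping time, Player 2's behavior depends on the past only through the current position. The pure policies of \cite{SRZ}, which give an impulse $\zeta(t,x)$ on leaving an open continuation set, have this property. The definition is the counterpart, for repeated impulses, of the Markovian randomized stopping times of \cite{DGM,CS}.

\begin{definition}
A pair $(\gamma^*,\delta^*)$, with $\delta^*=(Q_{t,x})$, is an FNE if, for every $(t,x)\in\Sigma$, every control $u$ and every response $Q$ from $(t,x)$,
\[
J_1(\gamma^*,Q_{t,x})\le J_1(u,Q_{t,x}),\qquad J_2(\gamma^*,Q_{t,x})\le J_2(\gamma^*,Q).
\]
\end{definition}

\subsection{Existence theorem}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:data} and \ref{as:noise} hold. Then the game has an FNE $(\gamma^*,\delta^*)$ with the following properties.
\begin{enumerate}
\item[(i)] Player 2's equilibrium cost $V_2$ is continuous on $\Sigma$, and $V_2\le\R V_2$. Almost surely, every impulse is given at a position where $V_2=\R V_2$ and attains the minimum in $\R V_2$.
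\item[(ii)] There is a Borel map $Z_1:\Sigma\to\mathbb R^m$ such that, from every initial position, $\gamma^*$ minimizes $h_1+Z_1\cdot f$ at almost every time along almost every play.
\item[(iii)] The expected number of impulses in equilibrium is at most $K_0/\mu$.
\item[(iv)] If $\Omega_1$ is a convex subset of a Euclidean space, $f$ and $h_2$ are affine in $u$, and $h_1$ is convex in $u$, then $\gamma^*$ can be taken with values in $\Omega_1$.
\end{enumerate}
\end{theorem}

\begin{remark}
By (i), Player 2 randomizes only where she is indifferent. If the minimizer $\zeta$ in $\R V_2$ is unique, as assumed in \cite{SRZ}, then $\xi_j=\zeta(\tau_j,Y_j)$ and only the timing is random. We do not claim that the timing is described by an intensity. When several impulses are optimal, Definition \ref{def:fb} allows the choice among them to depend on the path just before the impulse.
\end{remark}

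The rest of this section proves the theorem. We write $\varphi[\gamma](r,y)=\varphi(r,y,\gamma(r,y))$. Inside time integrals, functions on $\Sigma$ are evaluated at $(r,X_r)$.

\subsection{Games with finitely many intervention dates}

The \emph{free process} solves $dX=AX\,dr+\sigma\,dW$ with $W$ Brownian and no impulses. Write $E_{t,x}$ for its expectation and $P_r$ for its semigroup. We use two standard facts.

\smallskip\noindent
(F1) By Assumption \ref{as:noise}, $P_r$ has a nondegenerate Gaussian density for $r>0$. This density and its gradient in $x$ are continuous functions of $(r,x)$ with values in $L^1$. Hence, if $\varphi_k$ converges weak$^*$ in $L^\infty(\mathbb R^n)$, then $P_r\varphi_k(x)$ and $\nabla P_r\varphi_k(x)$ converge locally uniformly on $(0,\infty)\times\mathbb R^n$.

\smallskip\noindent
(F2) Let $\varphi$ be bounded and Borel. Let $F(r,y,z)$ be Borel, bounded at $z=0$ and uniformly Lipschitz in $z$. By \cite[Theorem 4.1]{EPQ}, there are Borel functions $v,z$ on $[t',t'')\times\mathbb R^n$ such that the free process, started at any position in this strip, satisfies
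\[
v(s,X_s)=\varphi(X_{t''})+\int_s^{t''}F(\cdot,z)\,dr-\int_s^{t''}z\cdot dW .
\]
The usual a priori estimate bounds $|v|$ and $E_{t,x}\int|z|^2dr$ uniformly. Consequently $v(t,x)-P_{s-t}v(s,\cdot)(x)=O(\sqrt{s-t})$ uniformly, and $v$ is continuous by (F1).

\smallskip
Let $\T_k=\{jT2^{-k}:1\le j\le2^k\}$ and $\T=\bigcup_k\T_k$. In game $k$, Player 2 may act only at the \emph{dates} $\T_k$. We construct costs $U_i^k$ just before her decision at a date, and costs $V_i^k$ after it and between dates. Start with $V_i^k(T,\cdot)=s_i$, and let $t'<t''$ be consecutive points of $\{0\}\cup\T_k$.
\begin{enumerate}
\item Let $\zeta^k(t'',x)$ be a finite, possibly empty, string of impulses that minimizes its total cost to Player 2 plus $V_2^k(t'',\cdot)$ at its endpoint. Since $b_2\ge\mu$, only strings of bounded length compete, so a Borel minimizer exists. Let $U_i^k(t'',x)$ be the cost of this string to Player $i$ plus $V_i^k(t'',\cdot)$ at its endpoint.
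\item On $[t',t'')$, obtain $(V_1^k,Z_1^k)$ from (F2) with $\varphi=U_1^k(t'',\cdot)$ and $F=H$. Let $\gamma^k$ be a Borel minimizer of $h_1+Z_1^k\cdot f$.
\item On $[t',t'')$, obtain $(V_2^k,Z_2^k)$ from (F2) with $\varphi=U_2^k(t'',\cdot)$ and $F=h_2[\gamma^k]+z\cdot f[\gamma^k]$.
\end{enumerate}
By induction $0\le V_2^k\le K_0$. At every date,
\begin{equation}\label{eq:dp}
U_2^k=\min\{V_2^k,\R U_2^k\},
\end{equation}
with $U_2^k=V_2^k$ where $\zeta^k$ is empty and $U_2^k=\R U_2^k$ elsewhere.

For $s\ge t$, let $Q^{k,s}_{t,x}$ be the response that gives no impulse on $[t,s]$ and applies $\zeta^k$ at all later dates. Put $Q^k_{t,x}=Q^{k,t}_{t,x}$ and $F_i^k=h_i[\gamma^k]+Z_i^k\cdot f[\gamma^k]$. Under $Q^k_{t,x}$,
\begin{equation}\label{eq:ito}
V_i^k(s,X_s)+\int_t^sF_i^k\,dr+\sum_{\tau_j\le s}b_i(\tau_j,Y_j,\xi_j)=V_i^k(t,x)+\int_t^sZ_i^k\cdot dW,\qquad t\le s\le T.
\end{equation}

\begin{lemma}\label{lem:bounds}
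For all $k$ and $(t,x)$, we have $|V_i^k(t,x)|+E^{Q^k_{t,x}}\big[N^2+\int_t^T|Z_i^k|^2dr\big]\le K$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:bounds}.
\end{proof}

For $r<T$, let $r^{(l)}$ be the first point of $\T_l$ strictly after $r$, and define
\[
Z_i^{k,l}(r,y)=\sigma^\top\nabla P_{r^{(l)}-r}V_i^k(r^{(l)},\cdot)(y).
\]
For fixed $l$, these functions are compact in $k$ by (F1). The next lemma shows that they approximate $Z_i^k$ along the play, uniformly in $k$.

\begin{lemma}\label{lem:grad}
For all $k,l$ and $(t,x)$, we have $E^{Q^k_{t,x}}\int_t^T1\wedge|Z_i^k-Z_i^{k,l}|^2\,dr\le K2^{-l/2}$.
\end{lemma}
\begin{proof}
Split $[t,T]$ at the points of $\T_l$, and let $[a,s]$ be one of the pieces. On it, put
\[
\Theta_r=V_i^k(r,X_r)-P_{s-r}V_i^k(s,\cdot)(X_r),\qquad \Delta=Z_i^k-Z_i^{k,l}.
\]
The process $\Theta$ is bounded and $\Theta_s=0$. By \eqref{eq:ito} and It\^o's formula, $d\Theta=\Delta\cdot dW+dR$, where $R$ has drift $-F_i^k$ and jumps only at impulses, by at most $4\|V_i^k\|_\infty$. The stochastic integral is therefore a square-integrable martingale. Let $v_{a,s}$ be the expected total variation of $R$ on $(a,s]$. By Lemma \ref{lem:bounds}, the sum of $v_{a,s}$ over all pieces is at most $K$.

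Since $\Theta_r=-E[R_s-R_r\mid\F_r]$, we have $E|\Theta_r|\le v_{a,s}$. Summing over the pieces gives
\begin{equation}\label{eq:g1}
E\int_t^T|\Theta_r|\,dr\le K2^{-l}.
\end{equation}
Next let $\phi(y)=\sqrt{\eta^2+y^2}-\eta$ with $\eta>0$. This function is nonnegative, convex and $1$-Lipschitz, and $\phi''\ge1/(3\eta)$ on $[-\eta,\eta]$. It\^o's formula gives
\[
0=E\phi(\Theta_s)\ge\tfrac12E\int_a^s\phi''(\Theta_r)|\Delta|^2dr-v_{a,s}.
\]
Summing again,
\begin{equation}\label{eq:g2}
E\int_t^T\one_{\{|\Theta_r|\le\eta\}}|\Delta|^2dr\le K\eta .
\end{equation}
By \eqref{eq:g1} and \eqref{eq:g2}, the quantity in the statement is at most $K\eta+K2^{-l}/\eta$. Take $\eta=2^{-l/2}$.
\end{proof}

\subsection{Continuation and intervention sets}

By Lemma \ref{lem:bounds}, the responses $Q^{k,s}_{t,x}$ are tight when $x$ is bounded. Let $\nu$ be the standard Gaussian measure on $\mathbb R^n$. By a diagonal argument, we fix one subsequence along which the following hold.
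\begin{enumerate}
\item[(S1)] For every $s\in\T$, the functions $V_1^k(s,\cdot)$, $V_2^k(s,\cdot)$ and $U_2^k(s,\cdot)$ converge weak$^*$.
\item[(S2)] For every $s\in\T$, the measures $\int Q^k_{s,y}\,\nu(dy)$ converge weakly.
\item[(S3)] The maps $\gamma^k$ converge as Young measures to a feedback strategy $\gamma^*$. Thus $\varphi[\gamma^k]\to\varphi[\gamma^*]$ weak$^*$ in $L^\infty(\Sigma)$ for every bounded continuous $\varphi$.
\end{enumerate}
This defines Player 1's strategy. We now construct Player 2's policy.

\begin{lemma}\label{lem:V2}
There is a continuous $V_2:\Sigma\to[0,K_0]$ such that $U_2^k-V_2\to0$ uniformly on bounded subsets of $\T_k\times\mathbb R^n$, and $V_2^k\to V_2$ locally uniformly for $t<T$. Moreover, $V_2\le\R V_2$ on $\Sigma$, and $V_2=\min\{s_2,\R V_2\}$ at $t=T$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:V2}.
\end{proof}

The responses $Q^k_{t,x}$ need not converge at every position. They do converge after any positive delay.

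\begin{lemma}\label{lem:delay}
For $s\in\T$, $t<s$ and $x\in\mathbb R^n$, there is a response $\bar Q^s_{t,x}$ such that $Q^{k,s}_{t_k,x_k}\to\bar Q^s_{t,x}$ weakly whenever $(t_k,x_k)\to(t,x)$. In particular, $\bar Q^s_{t,x}$ is weakly continuous in $(t,x)$.
\end{lemma}
\begin{proof}
Let $\Psi$ be a bounded continuous function on plays. The initial state is a coordinate of the play, so (S2) implies that $\psi_k(y)=Q^k_{s,y}(\Psi)$ converges weak$^*$. Let $t<r<s$, and let $\varphi$ be a bounded continuous function of $W_{\cdot\wedge r}$. The expectation of $\varphi\,\Psi(S_s)$ under $Q^{k,s}_{t_k,x_k}$ is $E_{t_k,x_k}[\varphi\,P_{s-r}\psi_k(X_r)]$. By (F1), it converges to a limit that does not depend on the sequence $(t_k,x_k)$. These test functions determine the law of the tight pair $(W_{\cdot\wedge s},S_s)$. The play is a continuous function of this pair and of the initial position.
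\end{proof}

We now let the delay vanish. Let $\mathcal O=\{V_2<\R V_2\}$, a relatively open subset of $\Sigma$.

\begin{definition}
A position $(t,x)$ with $t<T$ belongs to the \emph{continuation set} $\C$ if $\bar Q^{t^{(l)}}_{t,x}$ converges in total variation as $l\to\infty$. In that case $Q_{t,x}$ is the limit. A position $(T,x)$ belongs to $\C$ if it belongs to $\mathcal O$, and then $Q_{T,x}$ gives no impulse. The \emph{intervention set} is $\mathcal I=\Sigma\setminus\C$.
\end{definition}

These sets and the map $Q_{t,x}$ are Borel. We claim that $\mathcal O\subset\C$. Let $(t,x)\in\mathcal O$ with $t<T$, and take a compact neighborhood of it in $\mathcal O$. By \eqref{eq:dp} and Lemma \ref{lem:V2}, $\zeta^k$ is empty on this neighborhood for large $k$. For $t<s<s'$, the responses $Q^{k,s}_{t,x}$ and $Q^{k,s'}_{t,x}$ then produce the same play, unless the free process leaves the neighborhood by time $s'$. The probability of this event tends to zero as $s'\downarrow t$. Total variation distance is weakly lower semicontinuous, so the sequence in the definition is Cauchy. This proves the claim.

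Hence $V_2=\R V_2$ on $\mathcal I$. From $(t,x)\in\mathcal I$, let $Q_{t,x}$ apply a Borel minimizer in $\R V_2$ repeatedly at time $t$, until it reaches some $(t,y)\in\C$, and then follow $Q_{t,y}$. Each step lowers $V_2$ by at least $\mu$, so there are at most $K_0/\mu$ steps.

\begin{proposition}\label{prop:markov}
The family $\delta^*=(Q_{t,x})$ is a feedback policy.
\end{proposition}
\begin{proof}
The bound on $EN^2$ passes to the limits. It suffices to treat $(t,x)\in\C$ with $t<T$. Let $s'\in\T$, and let $\Gamma_{s'}$ be the open set of plays with no impulse up to and including time $s'$. Let $\Psi\ge0$ be bounded and continuous. We first show that, for all but countably many $r\in(t,s')$ and all bounded $\F_r$-measurable $\varphi\ge0$,
\begin{equation}\label{eq:dom}
E^{Q_{t,x}}\big[\varphi\,(\Psi\one_{\Gamma_{s'}})(S_r)\big]\le E^{Q_{t,x}}\big[\varphi\,\bar Q^{s'}_{r,X_r}(\Psi)\big].
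\end{equation}
Let $s=t^{(l)}<r$. Under $Q^{k,s}_{t,x}$, the conditional law of $S_r$ given $\F_r$ is $Q^k_{r,X_r}$. Whenever this response produces a play in $\Gamma_{s'}$, the response $Q^{k,s'}_{r,X_r}$ produces the same play from the same path $W$. So \eqref{eq:dom} holds with $Q^{k,s}_{t,x}$ and $Q^{k,s'}$ in place of $Q_{t,x}$ and $\bar Q^{s'}$.

Take $r$ regular for every $\bar Q^{t^{(l)}}_{t,x}$, and take $\varphi$ to be a continuous function of the stopped play. Let $k\to\infty$. The right side converges by Lemma \ref{lem:delay}. The integrand on the left is lower semicontinuous at almost every play of the limit. Hence the inequality holds under $\bar Q^s_{t,x}$. As an inequality between two finite measures on stopped plays, it extends to all bounded measurable $\varphi\ge0$. Letting $l\to\infty$ gives \eqref{eq:dom}.

Now let $\rho\ge t$ be a stopping time. Approximate it strictly from above by stopping times whose values lie in a countable set of times for which \eqref{eq:dom} holds. By right-continuity and Lemma \ref{lem:delay}, \eqref{eq:dom} holds on $\{\rho<s'\}$ with $\rho$ in place of $r$.

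Let $\Pi$ be a regular conditional law of $S_\rho$ given $\F_\rho$. Using countably many $\Psi$, we find that, almost surely, the restriction of $\Pi$ to $\Gamma_{s'}$ is dominated by $\bar Q^{s'}_{\rho,X_\rho}$ for all $s'\in\T$ with $s'>\rho$. Both $\Pi$ and $\bar Q^{s'}_{\rho,X_\rho}$ have mass one, so
\[
\sup_{G}\big|\Pi(G)-\bar Q^{s'}_{\rho,X_\rho}(G)\big|\le1-\Pi(\Gamma_{s'}).
\]
The play $S_\rho$ has finitely many impulses, all strictly after $\rho$. The right side therefore tends to zero as $s'\downarrow\rho$. On $\{\rho<T\}$, this says that $(\rho,X_\rho)\in\C$ and $\Pi=Q_{\rho,X_\rho}$.
\end{proof}

\subsection{Verification of the equilibrium}

Weak$^*$ convergence of feedbacks becomes strong convergence after integration along a play.

\begin{lemma}\label{lem:avg}
Let $\varphi_k$ be uniformly bounded Borel functions with $\varphi_k\to0$ weak$^*$ in $L^\infty(\Sigma)$. Then, for each $(t,x)$ and each $M$, $E^Q|\int_t^T\varphi_k\,dr|\to0$ uniformly over responses $Q$ from $(t,x)$ with $E^QN\le M$.
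\end{lemma}
\begin{proof}
See Appendix \ref{app:avg}.
\end{proof}

Identity \eqref{eq:ito} need not survive in the limit, because randomization can add a martingale orthogonal to $W$. Its covariance with $W$ does survive, and this is all that a change of drift can detect.

\begin{proposition}\label{prop:id}
There are Borel maps $Z_1,Z_2:\Sigma\to\mathbb R^m$ with the following properties. Put $F_i=h_i[\gamma^*]+Z_i\cdot f[\gamma^*]$ and $\Lambda_i^s=\int_s^TF_i\,dr+B_i$. For every $(t,x)\in\C$, under $Q_{t,x}$:
\begin{enumerate}
\item[(a)] $E\big[N^2+\int_t^T|Z_i|^2dr\big]\le K$;
\item[(b)] $E\big[\Lambda_i^t\int_t^T\psi\cdot dW\big]=E\int_t^T\psi\cdot Z_i\,dr$ for every square-integrable progressive $\psi$;
\item[(c)] $F_1=H(\cdot,Z_1)$ at almost every time along almost every play;
\item[(d)] $E\Lambda_2^t=V_2(t,x)$.
\end{enumerate}
\end{proposition}
\begin{proof}
By (S1) and (F1), $Z_i^{k,l}$ converges as $k\to\infty$, locally uniformly off $\T_l\times\mathbb R^n$, to a function $\bar Z_i^l$ that is continuous there. Define $Z_i=\lim_l\bar Z_i^l$ where this limit exists, and $Z_i=0$ elsewhere. This definition does not involve the initial position.

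The case $t=T$ is immediate. Fix $t<s<T$ with $s\in\T$, and abbreviate $Q^k=Q^{k,s}_{t,x}$ and $\bar Q=\bar Q^s_{t,x}$. By conditioning at time $s$, identity \eqref{eq:ito} and Lemmas \ref{lem:bounds} and \ref{lem:grad} apply to $Q^k$ on $[s,T]$.

\emph{Step 1: convergence of $Z_i^k$.} Let $\pi_k$ and $\pi$ be the expected occupation measures of $(r,X_r)$, $s\le r\le T$, under $Q^k$ and $\bar Q$. Then $\pi_k\to\pi$ weakly, and $\pi$ does not charge $\T\times\mathbb R^n$. By Lemma \ref{lem:grad},
\begin{equation}\label{eq:unif}
\int1\wedge|Z_i^k-Z_i^{k,l}|\,d\pi_k\le K2^{-l/4}.
\end{equation}
Applying this to $l$ and $l+1$ and letting $k\to\infty$ gives $\int1\wedge|\bar Z_i^l-\bar Z_i^{l+1}|\,d\pi\le K2^{-l/4}$. Hence $\bar Z_i^l\to Z_i$ $\pi$-almost everywhere.

For fixed $l$, the image of $\pi_k$ under $(\mathrm{id},Z_i^{k,l})$ converges weakly to the image of $\pi$ under $(\mathrm{id},\bar Z_i^l)$. Since \eqref{eq:unif} is uniform in $k$, the image of $\pi_k$ under $(\mathrm{id},Z_i^k)$ converges weakly to the image of $\pi$ under $(\mathrm{id},Z_i)$. The $L^2$ bound in Lemma \ref{lem:bounds} now gives $\int|Z_i|^2d\pi\le K$ and, for bounded continuous $z$,
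\begin{equation}\label{eq:z}
\int|Z_i^k-z|\,d\pi_k\longrightarrow\int|Z_i-z|\,d\pi .
\end{equation}

\emph{Step 2: convergence of integrals.} Let $I\subset[s,T]$ be an interval, and let $(\chi_k,\chi)$ be one of the pairs
\[
(Z_i^k,Z_i),\qquad \big(H(\cdot,Z_1^k),H(\cdot,Z_1)\big),\qquad (F_i^k,F_i).
\]
We claim that the law of $(\omega,\int_I\chi_k\,dr)$ under $Q^k$ converges to the law of $(\omega,\int_I\chi\,dr)$ under $\bar Q$. For bounded continuous $c$, the integral $\int_Ic\,dr$ is a continuous function of the play. It therefore suffices to find such a $c$ that makes both
\[
\limsup_kE^{Q^k}\Big|\int_I(\chi_k-c)\,dr\Big|\quad\text{and}\quad E^{\bar Q}\Big|\int_I(\chi-c)\,dr\Big|
\]
arbitrarily small. Choose $z$ so that the right side of \eqref{eq:z} is small. For the first two pairs, take $c=z$ and $c=H(\cdot,z)$.

For the third pair, first replace $Z_i^k$ and $Z_i$ by $z$. By (S3) and Lemma \ref{lem:avg}, we may then replace $\gamma^k$ by $\gamma^*$. This leaves the bounded Borel function $\varphi=h_i[\gamma^*]+z\cdot f[\gamma^*]$. Take uniformly bounded continuous functions $c_j\to\varphi$ almost everywhere, and apply Lemma \ref{lem:avg} to $|c_j-\varphi|$. This proves the claim.

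\emph{Step 3: the limit in $k$.} Put $\Lambda_i^{k,s}=\int_s^TF_i^k\,dr+B_i$. By \eqref{eq:ito}, $\Lambda_i^{k,s}=V_i^k(s,X_s)+\int_s^TZ_i^k\cdot dW$ under $Q^k$. Hence, for $s\le a<a'\le T$ and bounded $\F_a$-measurable $\varphi$,
\[
E^{Q^k}\big[\Lambda_i^{k,s}\varphi\,(W_{a'}-W_a)\big]=E^{Q^k}\Big[\varphi\int_a^{a'}Z_i^k\,dr\Big].
\]
Take $a$ regular for $\bar Q$ and $\varphi$ continuous in the stopped play. By Lemma \ref{lem:bounds}, the variables on both sides are uniformly integrable. Step 2 gives
\begin{equation}\label{eq:cov}
E^{\bar Q}\big[\Lambda_i^s\varphi\,(W_{a'}-W_a)\big]=E^{\bar Q}\Big[\varphi\int_a^{a'}Z_i\,dr\Big].
\end{equation}
This extends to all bounded $\F_a$-measurable $\varphi$, and then to all $a\ge s$ by approximation from above. In the same way, Lemma \ref{lem:V2} gives $E^{\bar Q}\Lambda_2^s=P_{s-t}V_2(s,\cdot)(x)$. The identity $F_1^k=H(\cdot,Z_1^k)$ gives $\int(F_1-H(\cdot,Z_1))\,d\pi=0$. This integrand is nonnegative, so it vanishes $\pi$-almost everywhere.

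\emph{Step 4: removing the delay.} Fix $s'>t$ and take $s=t^{(l)}\le s'$. For $a\ge s'$, replacing $\Lambda_i^s$ by $\Lambda_i^{s'}$ does not affect \eqref{eq:cov}, because the difference is $\F_a$-measurable. The replacement changes the expectation of $\Lambda_2^s$ by at most $K\sqrt{s'-t}$. Let $l\to\infty$, using convergence in total variation and the uniform second moments. Then let $s'\downarrow t$. We obtain (a), (c), (d), and (b) for simple integrands, which are dense.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Player 1.} Let $(t,x)\in\C$ and let $u$ be a control. Apply Proposition \ref{prop:id}(b) with $\psi_r=\E^u_rf(r,X_r,u_r)$, so that $\int_t^T\psi\cdot dW=\E^u_T-1$. With expectations under $Q_{t,x}$, this yields
\[
J_i(u,Q_{t,x})=E\Lambda_i^t+E\int_t^T\E^u_r\big(h_i(r,X_r,u_r)+Z_i\cdot f(r,X_r,u_r)-F_i\big)\,dr .
\]
The last integrand vanishes for $u=\gamma^*$. For $i=1$ it is nonnegative, by (c). Thus $\gamma^*$ is a best response, and $J_2(\gamma^*,Q_{t,x})=V_2(t,x)$ by (d). Both conclusions extend to $\mathcal I$. There the initial string of impulses does not depend on $u$, and each of its impulses attains $V_2=\R V_2$.

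\emph{Player 2.} Let $t<s<T$. Since $U_2^k\le V_2^k$, the free process satisfies
\[
V_2^k(t,x)\le E_{t,x}\Big[\E_T^{\gamma^k}\Big(\int_t^sh_2[\gamma^k]\,dr+V_2^k(s,X_s)\Big)\Big].
\]
By Lemmas \ref{lem:V2} and \ref{lem:avg}, the expression in parentheses converges in $L^2$, and so do the time integrals of $f[\gamma^k]$. The densities $\E_T^{\gamma^k}$ are bounded in $L^2$. Under any of their weak limits, $W-\int_t^\cdot f[\gamma^*]\,dr$ is therefore a martingale, and hence a Brownian motion. By uniqueness in law for bounded drifts, the weak limit is $\E_T^{\gamma^*}$. So the inequality holds for $(V_2,\gamma^*)$, and by continuity it holds for $s=T$ as well. By the Markov property,
\[
\E_s^{\gamma^*}\Big(\int_t^sh_2[\gamma^*]\,dr+V_2(s,X_s)\Big)
\]
is a continuous submartingale for the free process, in any filtration for which $W$ is a Brownian motion.

Let $Q$ be any response, and work under $\E_T^{\gamma^*}Q$. Consider $V_2(r,X_r)$ plus the running and impulse costs that Player 2 has paid up to time $r$. Between successive impulses, the state agrees with the free process restarted at the last impulse. By optional sampling, the expectation of this sum does not decrease there. At an impulse the sum does not decrease, because $V_2\le\R V_2$. Finally, $V_2(T,\cdot)\le s_2$. Since $N<\infty$, $V_2$ is bounded and Player 2's costs are nonnegative, summation gives $J_2(\gamma^*,Q)\ge V_2(t,x)$. Together with Proposition \ref{prop:markov}, this shows that $(\gamma^*,\delta^*)$ is an FNE.

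\emph{The remaining assertions.} For $Q=Q_{t,x}$ equality holds, so it holds at every impulse. This gives (i). Property (ii) is Proposition \ref{prop:id}(c), and (iii) follows from $V_2\le K_0$ and $b_2\ge\mu$. For (iv), replace $\gamma^*$ by its barycenter. This leaves $f[\gamma^*]$ and $h_2[\gamma^*]$ unchanged and does not increase $h_1[\gamma^*]$.
\end{proof}

\section{The deterministic scalar linear-quadratic game}\label{sec:lq}

We now remove the noise and consider the game called iLQDG in \cite{SRZ}, in the notation of that paper. The state satisfies $\dot x=ax+bu$ and jumps by $\xi_j$ at times $\tau_j<T$. The costs are
\begin{align*}
J_1&=\int_t^T\tfrac12\big(w_1(x-\rho_1)^2+r_1u^2\big)\,dr+\sum_jz_1|\xi_j|+\tfrac12s_1(x(T)-\rho_1)^2,\\
J_2&=\int_t^T\tfrac12w_2(x-\rho_2)^2\,dr+\sum_jh(\xi_j)+\tfrac12s_2(x(T)-\rho_2)^2 .
\end{align*}
Here $h(\xi)=C+c\xi$ for $\xi>0$, $h(\xi)=D-d\xi$ for $\xi<0$, and $h(0)=\min\{C,D\}$. The constants $w_i,s_i,r_1,z_1,C,D,c,d$ are positive, and $b\ne0$. In \cite{SRZ} the constraints on the controls are assumed not to bind, so we take $u,\xi\in\mathbb R$.

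A \emph{threshold policy} consists of continuous functions $\ell_1<\alpha<\beta<\ell_2$ on $[0,T]$. Its continuation set is $\C=\{\ell_1(t)<x<\ell_2(t)\}$. Player 2 moves the state to $\alpha(t)$ if $x\le\ell_1(t)$ and to $\beta(t)$ if $x\ge\ell_2(t)$.

A \emph{threshold FNE} consists of such a policy and a feedback $\gamma$ whose closed-loop equation has a unique forward solution from every position. From no position may Player 1 gain by using a piecewise continuous control, or Player 2 by using another finite sequence of impulses. The feedback $\gamma$ need not be affine or continuous.

\begin{theorem}\label{thm:lq}
Let
\[
z^*=s_1\max\Big\{\rho_2-\rho_1+\frac d{s_2},\ \rho_1-\rho_2+\frac c{s_2}\Big\}.
\]
\begin{enumerate}
\item[(a)] If $z_1\le z^*$, the game has no threshold FNE, for any $T>0$.
\item[(b)] If $z_1>z^*$, it has a threshold FNE for all sufficiently small $T$.
\end{enumerate}
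\end{theorem}
\begin{proof}
See Appendix \ref{app:lq}.
\end{proof}

In case (a), Player 1 benefits from an intervention near the terminal time and runs toward a boundary to provoke it. Player 2 then prefers to act earlier, while the impulse is smaller. This moves the boundary inward, and the argument repeats. In case (b), the equilibrium we construct uses a feedback that is unbounded near $T$ inside the intervention set, where Player 1 never has to apply it.

\section{Examples}\label{sec:ex}

\subsection{The numerical examples of Sadana, Reddy and Zaccour}

Both examples in \cite{SRZ} have $s_1=s_2=1$, $\rho_1=2.5$, $\rho_2=5$, $c=2$, $d=3$ and $z_1=2$. Thus $z^*=5.5$, and neither has a threshold FNE.

The profitable deviation from the profile proposed there can be seen directly. That profile has $\beta(T)=8$ and $\ell_2(T)=8+\sqrt{10}$. Just below the upper boundary, shortly before $T$, Player 1 can provoke an impulse at negligible cost. She then saves approximately
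\[
\tfrac12(5.5+\sqrt{10})^2-\tfrac12(5.5)^2-2\sqrt{10}\approx16.07 .
\]
The verification argument of \cite{SRZ} integrates Player 1's value along a path up to the impulse time. It therefore needs this value not to jump downward when the path reaches the boundary. The proposed quadratic value function violates this requirement.

\subsection{A bounded deterministic game without equilibrium}

Let $T=2$, $\Omega_1=[0,1]$ and $\Omega_2=[-1,0]$. The state is $(x,y)\in\mathbb R^2$, with $\dot y=0$, and an impulse adds $(\xi,1)$. Impulses are allowed as in Section \ref{sec:model}. Put $\kappa(t)=\frac12((1-t)^+)^2$ and $s_1=0$. The other data are given below and are interpolated linearly in $y$.

\begin{center}
\begin{tabular}{lcccccc}
\toprule
&$\dot x$&$h_1$&$h_2$&$b_1$&$b_2$&$s_2$\\
\midrule
$y\le0$&$0$&$0$&$1$&$0$&$1+|\xi+\kappa(t)|$&$3$\\
$y=1$&$(1-t)^+u$&$(1-t)^+u$&$(1-t)^+u$&$1$&$1+2(2-t)$&$1-\tanh x$\\
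$y\ge2$&$0$&$0$&$0$&$0$&$1$&$0$\\
\bottomrule
\end{tabular}
\end{center}

\begin{proposition}\label{prop:example}
This game has no FNE, pure or randomized. If $\varepsilon\,d\widetilde W$ is added to the dynamics, with $\widetilde W$ a planar Brownian motion, it has an FNE for every $\varepsilon>0$.
\end{proposition}
\begin{proof}
The second assertion is Theorem \ref{thm:main}. For the first, we use only two properties of an FNE: each player acts optimally from every position, and play after a position does not depend on how it was reached.

At $y=2$, Player 2 never intervenes and both costs are zero. At $y=1$, postponing an impulse from $t$ to $T$ saves $2(2-t)$ and costs at most $2-t$. So she intervenes only at $T$. She does so if $x<0$, and does not if $x>0$. The state is frozen after time $1$, so at $x=0$ she intervenes with a probability $p$ that does not depend on the earlier path.

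At $y=1$, Player 1 can raise $x$ by at most $\kappa(t)$, and her running cost is the distance moved. From $t=0$ and $x=-1/4$, her infimum is $1/4$, and it is attained only if $p=0$. Hence $p=0$. It follows that she moves exactly to $0$ if $-\kappa(t)\le x\le0$, and stays put if $x<-\kappa(t)$. Player 2's cost $V_2(t,x,1)$ is $1+|x|$ in the first case and $1$ in the second.

Now start from $t=0$ and $(x,y)=(0,0)$. Never intervening costs Player 2 an amount $5$. A first impulse $(\tau,\xi)$ costs her
\[
\tau+1+|\xi+\kappa(\tau)|+V_2(\tau,\xi,1)\ge2 .
\]
This tends to $2$ when $\tau=0$ and $\xi\uparrow-1/2$. Equality would require $\tau=0$ and $\xi=-1/2$, but there $V_2=3/2$. So Player 2 has no best response.
\end{proof}

\section{Conclusions}\label{sec:concl}

For games between a continuous controller and an impulse controller with bounded continuous data, compact action sets and a fixed intervention cost, additive noise satisfying Assumption \ref{as:noise} guarantees an exact FNE in randomized strategies. The equilibrium is built from a subsequential limit of backward induction. Without noise, existence fails in the same class. In the unconstrained scalar linear-quadratic game, threshold equilibria require $z_1>z^*$.

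Three questions remain open. We do not know whether Player 2's randomization can be avoided in Theorem \ref{thm:main}. That theorem does not cover unbounded controls or costs, so it applies to noisy linear-quadratic games only after truncation. Finally, for $z_1>z^*$, we have not determined the horizons on which a deterministic threshold FNE exists.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:bounds}}\label{app:bounds}

Let $\mathbb P=\E_T^{\gamma^k}Q^k_{t,x}$. By \eqref{eq:ito}, $V_i^k(s,X_s)$ plus Player $i$'s accumulated cost equals $V_i^k(t,x)+\int_t^sZ_i^k\cdot d\widetilde W$. For fixed $k$ this process is bounded, so it is a $\mathbb P$-martingale.

Fix a positive integer $L\ge K_0/\mu$. Since $0\le V_2^k\le K_0$, the conditional expected number of impulses after any stopping time is at most $L$. Each string $\zeta^k$ also has length at most $L$. Apply Markov's inequality at the first date by which at least $j$ impulses have been given. This gives $\mathbb P(N\ge j+3L)\le\frac12\mathbb P(N\ge j)$, so every moment of $N$ is bounded uniformly in $k$ and $(t,x)$.

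Hence $|V_1^k|\le K$, and both martingales are uniformly bounded in $L^4(\mathbb P)$. By the Burkholder--Davis--Gundy inequality, $E^{\mathbb P}(\int|Z_i^k|^2dr)^2\le K$. Since $f$ is bounded, $1/\E_T^{\gamma^k}$ is uniformly bounded in $L^2(\mathbb P)$. The Cauchy--Schwarz inequality transfers the estimates to $Q^k_{t,x}$. \qed

\subsection{Proof of Lemma \ref{lem:V2}}\label{app:V2}

Write $U^k=U_2^k$. Let $\overline V(t,x)$ and $\underline V(t,x)$ be the upper and lower limits of $U^k(t',x')$ as $k\to\infty$ and $(t',x')\to(t,x)$ with $t'\in\T_k$. By \eqref{eq:dp}, $\overline V\le\R\overline V$. We claim that
\begin{equation}\label{eq:super}
\underline V\ge\min\{\overline V,\R\underline V\}.
\end{equation}
Let $t'\le s$ be dates. Let $\tau$ be the first date, not before $t'$, at which the free process meets a nonempty $\zeta^k$, with $\tau=\infty$ if there is none. On $[t',s]$, omitting the drift and the running cost changes the relevant expectations by at most $K\sqrt{s-t'}$. The recursion \eqref{eq:dp} therefore gives
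\begin{align}
U^k(t',x')&\le P_{s-t'}U^k(s,\cdot)(x')+K\sqrt{s-t'},\label{eq:up}\\
U^k(t',x')&\ge E_{t',x'}U^k(\tau\wedge s,X_{\tau\wedge s})-K\sqrt{s-t'}.\label{eq:down}
\end{align}

Let $t<T$, and take $s\in\T$ with $s>t$. Choose $(t_k,x_k)\to(t,x)$, along a further subsequence, with $U^k(t_k,x_k)\to\underline V(t,x)$. By (S1) and (F1), $P_{s-t'}U^k(s,\cdot)(x')$ has the same limit along all sequences $(t',x')\to(t,x)$. So \eqref{eq:up} implies
\[
\lim_kE_{t_k,x_k}U^k(s,X_s)\ge\overline V(t,x)-K\sqrt{s-t}.
\]
On the other hand, for each $\varepsilon>0$ there is a neighborhood of $(t,x)$ on which, for large $k$,
\[
U^k\le\overline V(t,x)+\varepsilon,\qquad \R U^k\ge\R\underline V(t,x)-\varepsilon .
\]
The second bound uses compactness of $\Omega_2$. The first bound and the estimate of the mean give
\[
\lim_{s\downarrow t}\limsup_kE_{t_k,x_k}\big|U^k(s,X_s)-\overline V(t,x)\big|=0 .
\]
In \eqref{eq:down}, use this on $\{\tau>s\}$. On $\{\tau\le s\}$, use $U^k=\R U^k$ and the second bound. This proves \eqref{eq:super} for $t<T$. For $t=T$, take $s=T$. The function $U^k(T,\cdot)$ is continuous and independent of $k$, and it equals $\overline V(T,\cdot)$ by \eqref{eq:up}. The same argument applies.

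Suppose that $\underline V<\overline V$ at $(t,x)$. By \eqref{eq:super} and lower semicontinuity, there is $\xi$ such that $y=x+g(t,x,\xi)$ satisfies
\[
b_2(t,x,\xi)+\underline V(t,y)\le\underline V(t,x)<\overline V(t,x)\le b_2(t,x,\xi)+\overline V(t,y).
\]
Thus $\underline V<\overline V$ at $(t,y)$ too, and $\underline V(t,y)\le\underline V(t,x)-\mu$. Iteration contradicts $\underline V\ge0$.

Hence $V_2:=\underline V=\overline V$ is continuous, and $U^k$ converges to it locally uniformly. For $t<T$ we have $|V_2^k(t,x)-P_{t^{(k)}-t}U^k(t^{(k)},\cdot)(x)|\le K2^{-k/2}$, so $V_2^k$ converges as well. The last assertions of the lemma follow from \eqref{eq:dp}. \qed

\subsection{Proof of Lemma \ref{lem:avg}}\label{app:avg}

Fix $s$ and put $v_k(t,x)=E_{t,x}\int_t^s\varphi_k\,dr$ for $t\le s$. The space-time density of the free process on $(t,s)$ depends continuously on $(t,x)$ in $L^1(\Sigma)$. Hence $v_k\to0$ boundedly and locally uniformly. By the Markov property,
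\[
E_{t,x}\Big(\int_t^s\varphi_k\,dr\Big)^2=2E_{t,x}\int_t^s\varphi_kv_k\,dr\longrightarrow0
\]
locally uniformly. The integrals are uniformly Lipschitz in $s$, so
\[
e_k(t,x):=E_{t,x}\sup_{t\le s\le T}\Big|\int_t^s\varphi_k\,dr\Big|\longrightarrow0
\]
locally uniformly.

Under a response $Q$, the state between successive impulses is a restarted free process. Conditioning at the impulse times gives, for any integer $L$ and any $L'>0$,
\[
E^Q\Big|\int_t^T\varphi_k\,dr\Big|\le(L+1)\sup_{r,\,|y|\le L'}e_k(r,y)+T\sup_k\|\varphi_k\|_\infty\,Q\big(N>L\text{ or }\sup|X|>L'\big).
\]
Since $\sup|X|\le K(|x|+\sup|W|+N)$, the last probability is uniformly small for large $L$ and $L'$. \qed

\subsection{Proof of Theorem \ref{thm:lq}}\label{app:lq}

Let $\Phi_1$ be Player 1's value in the problem without impulses. We call its unique optimal feedback the \emph{Riccati feedback}. Let $\Phi_2$ be Player 2's cost along the resulting paths. Each $\Phi_i$ is a strictly convex quadratic in $x$ with smooth coefficients, and $\Phi_i(T,x)=\frac12s_i(x-\rho_i)^2$.

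\paragraph{Part (a).} By the symmetry $x\mapsto-x$, we may assume $s_1(\rho_2+d/s_2-\rho_1)\ge z_1$. Suppose that a threshold FNE exists, with costs $V_1,V_2$.

\emph{Step 1: the target.} Moving a fixed distance inside the bounded set $\C$ in time at most $T-t$ costs Player 1 an amount that tends to infinity as $t\to T$. For $(t,x)$ near $(T,\beta(T))$, the Riccati path stays in $\C$ and has bounded cost. So the equilibrium path from $(t,x)$ has no impulse. It must then be the Riccati path, and $V_i=\Phi_i$ near $(T,\beta(T))$.

From above $\ell_2(t)$, Player 2 could jump to any $y$ near $\beta(t)$. Hence $\partial_x\Phi_2(t,\beta(t))=d$ for $t$ near $T$. So $\beta$ is smooth there, and $\beta(T)=\rho_2+d/s_2$. For such $t$, a downward impulse from $x$ to $\beta(t)$ leads to the total costs
\[
G_1(t,x)=\Phi_1(t,\beta(t))+z_1(x-\beta(t)),\qquad G_2(t,x)=\Phi_2(t,\beta(t))+D+d(x-\beta(t)).
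\]
Since $\partial_x\Phi_1(T,\beta(T))\ge z_1$, strict convexity gives $\Delta:=(\Phi_1-G_1)(T,\ell_2(T))>0$. Fix $\eta>0$ with $r_1\eta^2/b^2<\Delta$. Put $\lambda(t)=G_2(t,\ell_2(t))$, which is bounded near $T$.

\emph{Step 2: preemption.} We claim that there is $t_0<T$ with the following property. Whenever $t_0\le t'-\theta<t'<T$, there is $\tau\in[t'-\theta,T)$ with
\begin{equation}\label{eq:unravel}
\lambda(\tau)\le\lambda(t')-d\eta\sqrt\theta+K\theta .
\end{equation}
Put $t=t'-\theta$ and $x=\ell_2(t')-\eta\sqrt\theta$. The function $G_2$ is Lipschitz in $t$ and has slope $d$ in $x$. It therefore suffices to find $\tau$ with $\lambda(\tau)\le G_2(t,x)$. If $x\ge\ell_2(t)$, take $\tau=t$.

Otherwise, for $t_0$ near $T$, we have $\beta(t)<x<\ell_2(t)$. Player 1 can move at velocity $\eta/\sqrt\theta$ until she meets the upper boundary, which happens by time $t'$, and then use the Riccati feedback. Uniformly as $t_0\to T$, this costs at most $G_1(T,\ell_2(T))+r_1\eta^2/(2b^2)+o(1)$. For $t_0$ near $T$, that is less than $\Phi_1(t,x)$.

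Every path without impulses costs at least $\Phi_1(t,x)$. So the equilibrium path has a first impulse, at some $\tau\in[t,T)$. It occurs on the upper boundary, since reaching the lower one is too expensive. As running costs are nonnegative, $V_2(t,x)\ge\lambda(\tau)$. But Player 2 could intervene at once, so $V_2(t,x)\le G_2(t,x)$. This proves \eqref{eq:unravel}.

\emph{Step 3: iteration.} Start from $t'=(t_0+T)/2$, and apply \eqref{eq:unravel} $j$ times with $\theta=(T-t_0)/(2j)$. All times stay in $[t_0,T)$, and $\lambda$ falls by at least $d\eta\sqrt{j(T-t_0)/2}-KT$. Letting $j\to\infty$ contradicts the boundedness of $\lambda$.

\paragraph{Part (b).} Define $\alpha<\beta$ by $\partial_x\Phi_2(t,\alpha(t))=-c$ and $\partial_x\Phi_2(t,\beta(t))=d$. The condition $z_1>z^*$ says that $|\partial_x\Phi_1(T,\cdot)|<z_1$ on $[\alpha(T),\beta(T)]$. Let $\ell_1$ and $\ell_2$ be the Riccati paths that end at $\alpha(T)-\varepsilon$ and $\beta(T)+\varepsilon$. Choose $\varepsilon$, and then $T$, small. We have $\ell_1<\alpha<\beta<\ell_2$ and, for $x,y\in[\ell_1(t),\ell_2(t)]$,
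\begin{equation}\label{eq:lip}
|\Phi_1(t,x)-\Phi_1(t,y)|\le z_1|x-y|,\qquad\Phi_2(t,x)\le h(y-x)+\Phi_2(t,y).
\end{equation}
The second inequality holds because the slopes of $\Phi_2$ lie arbitrarily close to $[-c,d]$, while $C,D>0$.

Let $V_2=\Phi_2$ in $\C$ and $V_2=G_2$ for $x\ge\ell_2(t)$, with $G_2$ as above. Choose $\bar x$ such that $\Phi_2(T,x)\ge G_2(T,x)$ for $x\ge\bar x$. Choose $L>\max|\dot\ell_2|$ with $dL\ge\max|\partial_tG_2|$. Let $\gamma$ be the Riccati feedback in $\C$. For $x\ge\ell_2(t)$, define it by
\[
ax+b\gamma(t,x)=L+\frac{(\bar x-x)^+}{T-t}.
\]
Define $V_2$ and $\gamma$ symmetrically for $x\le\ell_1(t)$. Without impulses, paths that start in $\C$ stay there. Paths that start at or above $\ell_2$ stay above it, pass $\bar x$ before $T$, and never decrease $G_2$. The symmetric statements hold below $\ell_1$.

Suppose that Player 1 deviates from a position in $\C$. Then $\Phi_1$ plus her accumulated cost does not decrease between impulses, by the definition of $\Phi_1$. It does not decrease at impulses, by \eqref{eq:lip}. So she pays at least $\Phi_1$, which $\gamma$ attains. From outside $\C$, she cannot affect the initial impulse.

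For Player 2, the inequality $V_2(t,x)\le h(y-x)+V_2(t,y)$ holds for all $x,y$. For $(t,y)\in\C$, it follows from \eqref{eq:lip} and the definitions of $\alpha$ and $\beta$. For other $y$, it then follows from the subadditivity of $h$. Hence $V_2$ plus her accumulated cost never decreases under any finite impulse sequence. By the choice of $\bar x$, her terminal cost is at least the final value of $V_2$. So she pays at least $V_2$, which the threshold policy attains. \qed

\end{document}
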